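\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\SPD}[1]{\mathbb{S}^{#1}_{++}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Identifiability in mixed-type multivariate response regression with
unrestricted covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regressions in which responses of mixed types follow conditionally
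independent generalized linear models, with canonical links and known
dispersions, given a latent normal vector. The identifiability theorem of Ekvall
and Molstad for this model fixes the latent variance of every Bernoulli
response. We show that this variance is identifiable whenever a chain of nonzero
latent covariances leads from the response, through other Bernoulli responses,
to one with at least four possible values. We then classify the multivariate
regressions in which almost every parameter is globally identifiable with no
variance fixed. The classification assumes at least two responses, none with
exactly three possible values, and a design of full rank with nonzero predictor
vectors. There are exactly four exceptions, each with only Bernoulli responses
and a saturated design: two responses at one, two, or three design points, and
three responses at one design point. In particular, for four Bernoulli responses
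with intercepts only, the 15 free cell probabilities determine almost every
value of the 14 parameters.
\end{abstract}

\section{Introduction}

Biomedical studies often record binary, count, and continuous outcomes on the
same subjects, and the dependence among the outcomes can be the main object of
study. For such data, \citet{EM} consider a model in which a response vector
$Y\in\R^r$ and a predictor vector $x\in\R^p$ satisfy
\begin{equation}\label{eq:model}
  g\{\E(Y\mid W)\}=W,\qquad W\sim\rN_r(\cB^\tsp x,\Sigma).
\end{equation}
Here $g$ applies a canonical link to each coordinate, the responses are
conditionally independent given the latent $W$, $\cB\in\R^{p\times r}$, and
$\Sigma$ belongs to the set $\SPD{r}$ of positive definite matrices. Their
Theorem 2.2 says that, for identity, logarithmic, and logit links and a design
of full rank, the parameters are identifiable if $\Sigma_{jj}$ is known for
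every response with a logit link. In applications these variances are set to
one. Our goal is to find out when they are instead determined by the
distribution of the data.

\begin{example}\label{ex:genes}
The genomic application of \citet{EM} has ten binary mutation indicators and ten
normal gene expression measurements, so ten diagonal elements of $\Sigma$ are
fixed. Theorem \ref{thm:path} below shows that all ten are identifiable if the
latent variable of each mutation is correlated with that of some expression
measurement, either directly or by way of other mutations. No predictor other
than an intercept is needed.
\end{example}

Earlier positive results on a free Bernoulli variance concern a single binary
response. \citet{Kuchenhoff} proved identifiability of simple logistic
regression with a normal predictor measured with normal error, which is
essentially the case of one Bernoulli and one correlated normal response.
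\citet{Kim} showed that a random intercept variance can be estimated
consistently without replication. The closest result is that of \citet{Shklyar}:
with one binary response and one predictor with a nonzero coefficient, four
distinct values of the predictor identify the latent variance. In each case the
binary response depends directly on an observable quantity with sufficiently
many values. These results do not apply to a binary response that is related
only to other binary responses. Other conditions for identifiability of
generalized linear mixed models are given by \citet{Labouriau}.

When all responses are Bernoulli, \eqref{eq:model} is a binomial logit-normal
model \citep{Coull}. \citet{Rabe} pointed out that such models can be poorly
identified in practice without constraints, and that their probit counterparts
are not identifiable. Whether the logit model is identifiable in the exact sense
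is a different question. The cell probabilities are not algebraic functions of
the parameters, so the methods used for latent class models \citep{Allman} are
not available, and the rank of a Jacobian speaks only to local identifiability.
The answer must also use the form of the latent distribution: \citet{Cui} show
that binary factor models are almost nowhere identifiable if that distribution
is unspecified.

We give two results. The first holds at every parameter value and shows that
identifiability of the latent variance spreads along chains of correlated
Bernoulli responses, starting from any response with at least four possible
values. The second gives a necessary and sufficient condition for global
identifiability at almost every parameter value of \eqref{eq:model}, when
$r\ge2$, no response has exactly three possible values, and the predictor
vectors are nonzero and span $\R^p$. For Bernoulli responses the condition is
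that there be strictly more free cell probabilities than parameters. To our
knowledge, both results are new.

\section{Model}\label{sec:model}

\subsection{Specification}

Let $(Y_i,W_i)$, $i=1,\dots,n$, be independent, with
\[
  W_i\sim\rN_r(\mu_i,\Sigma),\qquad \mu_i=X_i\beta,
\]
for known matrices $X_i\in\R^{r\times q}$. Given $W_i$, the elements of $Y_i$
are independent, and $Y_{ij}$ has density $f_j(\cdot\mid W_{ij})$ with respect
to a $\sigma$-finite measure $\nu_j$ on $\R$, where
\begin{equation}\label{eq:glm}
  f_j(y\mid w)=\exp\left\{\frac{yw-c_j(w)}{\psi_j}\right\},\qquad w\in\R .
\end{equation}
Both $\nu_j$ and $\psi_j>0$ are known. The \emph{possible values} of response
$j$ are the points in the support of $\nu_j$. We assume there are at least two,
and that a response with exactly two is Bernoulli with success probability
$\Lambda(w)=e^w/(1+e^w)$. Model \eqref{eq:model} corresponds to
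$X_i=I_r\otimes x_i^\tsp$ and $\beta=\operatorname{vec}(\cB)$. We write
$\mathcal X=[X_1^\tsp,\dots,X_n^\tsp]^\tsp$ and $v_j=\Sigma_{jj}$.

The parameter $\theta=(\beta,\Sigma)$ ranges over $\Theta=\R^q\times\SPD{r}$.
Two parameters are \emph{equivalent} if they give the same distribution for
$(Y_1,\dots,Y_n)$, and $\theta$ is \emph{identifiable} if no other point of
$\Theta$ is equivalent to it. The model is \emph{generically identifiable} if
Lebesgue-almost every $\theta$ is identifiable. This is a global property, since
the competing parameter may be anywhere in $\Theta$. A tilde marks quantities
belonging to a competing parameter $\tilde\theta$.

\subsection{Dependence and identifiability}

If response $j$ is Bernoulli, then $\E(Y_{ij})=G(\mu_{ij},v_j)$, where
\[
  G(u,v)=\E\{\Lambda(u+\sqrt v\,Z)\},\qquad Z\sim\rN(0,1).
\]
Each $G(\cdot,v)$ is an increasing bijection from $\R$ to $(0,1)$. A change of
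the variance from $v$ to $\tilde v$ can therefore be offset, for one observation
on one response, by changing the latent mean from $u$ to $h(u)$, where
$h=h_{v,\tilde v}$ is defined by
\begin{equation}\label{eq:h}
  G\{h(u),\tilde v\}=G(u,v).
\end{equation}
Information about the variance comes from the curvature of $h$, for which we rely
on the following result.

\begin{lemma}[{\citealp[Lemmas 3 and 4]{Shklyar}}]\label{lem:shklyar}
Let $v,\tilde v>0$. (i) For every $u$,
$\sign\{h_{v,\tilde v}''(u)\}=\sign(v-\tilde v)\sign(u)$. (ii) If $b\ne0$ and
$G(a+bu,v)=G(\tilde a+\tilde bu,\tilde v)$ for four distinct values of $u$, then
$(a,b,v)=(\tilde a,\tilde b,\tilde v)$.
\end{lemma}

Part (ii) suggests that a second response could take the role of the predictor
$u$. The next example shows that three possible values are not always enough for
this.

\begin{example}[Binomial and Bernoulli responses]\label{ex:three}
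Let $Y_1\mid W\sim\mathrm{Bin}\{2,\Lambda(W_1)\}$, let $Y_2$ be Bernoulli, and
let $W\sim\rN_2(0,\Sigma)$. Because $W$ and $-W$ have the same distribution, so
do $(Y_1,Y_2)$ and $(2-Y_1,1-Y_2)$. The six cell probabilities are thus
determined by $\Sigma_{11}$ and
$P(Y_1=2,Y_2=1)=\E\{\Lambda(W_1)^2\Lambda(W_2)\}$. The latter has a positive
derivative in $\Sigma_{12}$. Any small change in $\Sigma_{22}$ can therefore be
offset by a change in $\Sigma_{12}$, however strong the dependence.
\end{example}

Call a Bernoulli response $j$ \emph{anchored} under $\Sigma$ if there are
distinct indices $j_1,\dots,j_L=j$ such that response $j_1$ has at least four
possible values, responses $j_2,\dots,j_L$ are Bernoulli, and
$\Sigma_{j_lj_{l+1}}\ne0$ for every $l<L$. An anchored response may be
independent of all the responses that are not Bernoulli.

\begin{theorem}\label{thm:path}
Suppose $\theta$ and $\tilde\theta$ are equivalent. If response $j$ is not
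Bernoulli, or is anchored under $\Sigma$, then $\tilde\Sigma_{jj}=\Sigma_{jj}$
and $\tilde\mu_{ij}=\mu_{ij}$ for every $i$. If, moreover,
$\mathcal X^\tsp\mathcal X$ is invertible and $\tilde\Sigma_{jj}=\Sigma_{jj}$
for every Bernoulli response that is not anchored under $\Sigma$, then
$\tilde\theta=\theta$.
\end{theorem}

Section \ref{sec:path} of the Supplementary Materials contains the proof.
Compared with Theorem 2.2 of \citet{EM}, only the variances of unanchored
responses need to be known, and every family of the form \eqref{eq:glm} is
covered without a condition on its moments. By Example \ref{ex:three}, the number
four in the definition of an anchored response cannot be lowered.

\subsection{Generic identifiability}

A model with a Bernoulli response always has some parameters that are not
identifiable: if $\beta=0$ and $\Sigma$ is diagonal, then the latent variance of
that response does not affect the distribution of the data. When all responses
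are Bernoulli, none is anchored, and it is not enough to exclude zero
covariances.

\begin{example}[Four Bernoulli responses]\label{ex:four}
With four Bernoulli responses and intercepts only, there are 14 parameters and
15 free cell probabilities. If the intercepts are zero, then $Y$ and $1_4-Y$
have the same distribution. That leaves seven free probabilities for the ten
free elements of $\Sigma$, so by the rank theorem $(0,\Sigma)$ fails to be
identifiable for almost every $\Sigma$.
\end{example}

Our main result implies that such parameters are exceptional.

\begin{theorem}\label{thm:generic}
Suppose (i) $r\ge2$ and no response has exactly three possible values; and (ii)
$X_i=I_r\otimes x_i^\tsp$, where $x_1,\dots,x_n$ are nonzero and span $\R^p$.
Let $m$ be the number of distinct $x_i$, counting $x$ and $-x$ as the same. Then
the model with unrestricted $\Sigma\in\SPD{r}$ fails to be generically
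identifiable if and only if all responses are Bernoulli, $m=p$, and
\[
  (r,p)\in\{(2,1),\ (2,2),\ (2,3),\ (3,1)\}.
\]
In particular, if all responses are Bernoulli, then the model is generically
identifiable if and only if
\begin{equation}\label{eq:count}
  m(2^r-1)>rp+r(r+1)/2 .
\end{equation}
\end{theorem}

The assumptions hold for any combination of two or more normal, Poisson, and
Bernoulli responses, with any design that has full rank and an intercept. In the
exceptional case $(r,p)=(2,3)$ the two sides of \eqref{eq:count} are equal. That
model is locally identifiable almost everywhere, yet it is not identifiable on a
nonempty open set.

The proof is given in Section \ref{sec:generic}. The hardest case is that of
Example \ref{ex:four}, where only one probability is to spare. We show that a
failure of generic identifiability would produce a second system of analytic
coordinates on an open subset of $\Theta$. The probability of four successes
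would satisfy the heat equation in both systems, and hence an additional
differential equation whose coefficients come from integrals of dimension at most
three. Counting algebraically independent derivatives rules this out. Counts of
this kind go back to work on Hilbert's question of which analytic functions can
be built from functions of fewer variables \citep{Ostrowski}.

\section{Discussion}

We have shown that fixing the latent variance of a Bernoulli response is often
unnecessary for identifiability. In those cases it is also a real restriction,
a possibility noted by \citet[Example 3]{EM}. For instance, if response $j$ is
anchored and $\Sigma_{jj}\ne1$, then no parameter with $\tilde\Sigma_{jj}=1$
gives the correct distribution for the data.

The information about these variances comes from the difference between the
logistic and normal distribution functions. With a probit link the function $h$
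in \eqref{eq:h} is linear, and the latent scale in \eqref{eq:model} is lost. The
two links are close, so the variances may be hard to estimate, and constraints
can remain useful in moderate samples. Our results say nothing about precision.

Some questions remain. Theorem \ref{thm:generic} does not cover a single
response, responses with exactly three possible values, or general matrices
$X_i$. Nor have we described the null set of parameters that are not
identifiable when all responses are Bernoulli.

\appendix
\section*{Supplementary Materials}

\section{Preliminaries}

Let $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. For $s\in\N$ define
\[
  Q_s(\mu,\Sigma)=\E\prod_{j=1}^s\Lambda(W_j),\qquad W\sim\rN_s(\mu,\Sigma),
\]
so that $Q_1=G$. As the integral of a bounded function against a normal density,
$Q_s$ is real analytic on $\R^s\times\SPD{s}$. We use $\Sigma_{jk}$, $j\le k$, as
coordinates, and write $\partial_j=\partial/\partial\mu_j$. The normal density,
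and hence $Q_s$, satisfies the heat equations \citep{Plackett}
\begin{equation}\label{eq:heat}
  \frac{\partial Q_s}{\partial\Sigma_{jj}}=\frac12\partial_j^2Q_s,\qquad
  \frac{\partial Q_s}{\partial\Sigma_{jk}}=\partial_j\partial_kQ_s\quad(j<k).
\end{equation}

For every $M\in\N$,
\[
  \Lambda(w)=\sum_{k=1}^M(-1)^{k-1}e^{kw}+(-1)^Me^{(M+1)w}\Lambda(-w).
\]
Each derivative of the last term is bounded on $\R$ by a multiple of
$e^{(M+1)w}$. Multiplying such expansions and taking expectations gives, for
$\alpha\in\N_0^s$ and fixed $(\mu,\Sigma)$, the asymptotic power series
\begin{equation}\label{eq:series}
  \partial^\alpha Q_s(\mu+1_s\log z,\Sigma)\sim
  \sum_{k\in\N^s}(-1)^{|k|-s}k^\alpha
  \exp(k^\tsp\mu+k^\tsp\Sigma k/2)\,z^{|k|},\qquad z\downarrow0,
\end{equation}
where $|k|=\sum_jk_j$ and $k^\alpha=\prod_jk_j^{\alpha_j}$.

Let primes on $G$ denote derivatives in its first argument. Since $G'>0$, the
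function $h_{v,\tilde v}(u)$ is analytic in $(u,v,\tilde v)$. It is an odd,
increasing bijection of $\R$, and
\begin{equation}\label{eq:hprime}
  h'(u)=\frac{G'(u,v)}{G'\{h(u),\tilde v\}}\longrightarrow1
  \qquad\text{as }|u|\to\infty,
\end{equation}
because \eqref{eq:series} gives $G'/G\to1$ as $u\to-\infty$. If $v\ne\tilde v$,
then by Lemma \ref{lem:shklyar}(i) the even functions $h'(u)$ and $h(u)/u$ are
strictly monotone on $(0,\infty)$.

\section{Proof of Theorem \ref{thm:path}}\label{sec:path}

Continuous functions $e_1,\dots,e_k$ on $\R$ form a \emph{Chebyshev system} if
each nontrivial linear combination of them has at most $k-1$ zeros. We use two
examples. For distinct $y_a$, the functions $w\mapsto f_j(y_a\mid w)$ form one,
being distinct exponentials times a common positive factor. For distinct $t_a$
and $\gamma\ne0$, so do the functions $u\mapsto\Lambda(\gamma u+t_a)$. Indeed,
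they equal $z/(z+e^{-t_a})$ with $z=e^{\gamma u}$, so a nontrivial combination is
a positive factor times a nonzero polynomial in $z$ of degree less than $k$. The
next lemma is classical \citep[see][]{Karlin}.

\begin{lemma}\label{lem:cheb}
If $e_1,\dots,e_k$ is a Chebyshev system, $\Delta$ is continuous, and each
$e_a\Delta$ is integrable over $\R$ with integral zero, then $\Delta$ has at
least $k$ zeros.
\end{lemma}

\begin{proof}
Otherwise, removing $k-1$ points splits $\R$ into open intervals
$I_1,\dots,I_k$ on which $\Delta$ does not vanish. The matrix with elements
$\int_{I_b}e_a\Delta$ has zero row sums, so it is singular. Hence some nontrivial
combination $e$ of the $e_a$ has $\int_{I_b}e\Delta=0$ for every $b$. Then $e$
has a zero in each $I_b$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
In Steps 1--3 we fix an observation and drop its index, so that $\mu_j$ is the
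mean of $W_j$.

\emph{Step 1: responses that are not Bernoulli.} Let $\Delta$ be the difference
between the densities of $\rN(\mu_j,v_j)$ and $\rN(\tilde\mu_j,\tilde v_j)$. The
two marginal densities of $Y_j$ are finite and equal $\nu_j$-almost everywhere.
So $\int f_j(y\mid w)\Delta(w)\,dw=0$ for at least three values of $y$, and
$\Delta$ has three zeros by Lemma \ref{lem:cheb}. The logarithm of a ratio of
normal densities is a polynomial of degree at most two. Hence $\Delta=0$, that
is, $(\tilde\mu_j,\tilde v_j)=(\mu_j,v_j)$.

\emph{Step 2: covariances.} For any response, the function
$w\mapsto\E(\arctan Y_j\mid W_j=w)$ is bounded and has derivative
$\cov(\arctan Y_j,Y_j\mid W_j=w)/\psi_j>0$. Lemma 2.1 of \citet{EM} says that
the expected product of increasing, nonconstant functions of the two coordinates
of a bivariate normal vector is strictly increasing in their covariance, when the
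marginal distributions are fixed. Thus, for $j\ne k$,
$\cov(\arctan Y_j,\arctan Y_k)$ is strictly increasing in $\Sigma_{jk}$, and it
vanishes at $\Sigma_{jk}=0$. It follows that $\Sigma$ and $\tilde\Sigma$ have the
same zero elements. It also follows that $\tilde\Sigma_{jk}=\Sigma_{jk}$ whenever
the two parameters agree on the means and variances of $W_j$ and $W_k$.

\emph{Step 3: anchored responses.} Take a shortest chain in the definition of an
anchored response, and relabel it $1,\dots,L$. Since it is shortest, the
corresponding submatrix of $\Sigma$ is tridiagonal, with nonzero elements next to
the diagonal. By Step 2, so is that of $\tilde\Sigma$. The Cholesky decomposition
gives
\[
  W_1=\mu_1+U_1,\qquad W_l=\mu_l+\gamma_lU_{l-1}+U_l\quad(l=2,\dots,L),
\]
with independent $U_l\sim\rN(0,\tau_l)$, $\tau_l>0$, and $\gamma_l\ne0$. There is
a similar representation under $\tilde\theta$, for which we write expectations as
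$\tilde\E$. Put $\gamma_1=\tilde\gamma_1=0$. We prove by induction on $l$ that
\begin{enumerate}
\item[(a)] $(\tilde\mu_k,\tilde\gamma_k,\tilde\tau_k)=(\mu_k,\gamma_k,\tau_k)$
for all $k\le l$; and
\item[(b)] there is a Chebyshev system $e_1,\dots,e_4$ with
$\E|e_a(U_l)|<\infty$ such that $\E\{e_a(U_l)\chi\}=\tilde\E\{e_a(U_l)\chi\}$ for
every $a$ and every function $\chi$ of $(Y_{l+1},\dots,Y_L)$.
\end{enumerate}
For $l=1$, (a) is Step 1. The joint density of $(Y_1,\dots,Y_L)$ at
$(y,y_2,\dots,y_L)$ is
\[
  \E\{f_1(y\mid\mu_1+U_1)\,\mathbb I(Y_2=y_2,\dots,Y_L=y_L)\}.
\]
For $\nu_1$-almost every $y$, it is finite and the same under both parameters for
all $y_2,\dots,y_L$. The functions $u\mapsto f_1(y\mid\mu_1+u)$ for four such $y$
give (b).

Suppose (a) and (b) hold for some $l<L$. With $\chi=Y_{l+1}$, (b) shows that
\[
  G(\mu_{l+1}+\gamma_{l+1}u,\tau_{l+1})
  -G(\tilde\mu_{l+1}+\tilde\gamma_{l+1}u,\tilde\tau_{l+1}),
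\]
multiplied by the common density of $U_l$, integrates to zero against each $e_a$.
By Lemma \ref{lem:cheb} it has four zeros, so Lemma \ref{lem:shklyar}(ii) gives
(a) for $l+1$. The bounded, continuous functions
\[
  e_a^+(t)=\E\{e_a(U_l)\Lambda(\mu_{l+1}+\gamma_{l+1}U_l+t)\}
\]
are therefore the same under both parameters. If $\chi$ is a function of
$(Y_{l+2},\dots,Y_L)$, then $\E(\chi\mid W)$ depends only on
$U_{l+1},\dots,U_L$. Integrating out $U_l$ gives
\[
  \E\{e_a^+(U_{l+1})\chi\}=\E\{e_a(U_l)Y_{l+1}\chi\}
  =\tilde\E\{e_a(U_l)Y_{l+1}\chi\}=\tilde\E\{e_a^+(U_{l+1})\chi\}.
\]
Suppose a nontrivial combination of the $e_a^+$ vanished at four points $t_b$.
The same combination of the $e_a$, multiplied by the density of $U_l$, would
integrate to zero against the Chebyshev system
$u\mapsto\Lambda(\mu_{l+1}+\gamma_{l+1}u+t_b)$. By Lemma \ref{lem:cheb} it would
have four zeros, which is impossible. This proves (b) for $l+1$. At the end of
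the induction we have $\tilde\mu_L=\mu_L$ and
$\tilde v_L=\gamma_L^2\tau_{L-1}+\tau_L=v_L$.

\emph{Step 4: conclusion.} Steps 1 and 3 prove the first assertion. If a
remaining response has $\tilde v_j=v_j$, then $\tilde\mu_{ij}=\mu_{ij}$ because
$G(\cdot,v_j)$ is injective. Step 2 now gives $\tilde\Sigma=\Sigma$, and
$\mathcal X\tilde\beta=\mathcal X\beta$ gives $\tilde\beta=\beta$.
\end{proof}

\section{Proof of Theorem \ref{thm:generic}}\label{sec:generic}

If some response is not Bernoulli, then it has at least four possible values. By
Theorem \ref{thm:path}, every $\theta$ for which $\Sigma$ has no zero element is
then identifiable. So assume from now on that all responses are Bernoulli.

The distribution of $Y$ at $-x$ is that of $1_r-Y$ at $x$. We may therefore keep
only $x_1,\dots,x_m$, distinct up to sign. Two parameters are equivalent if and
only if they give the same vector $F(\theta)$ of the probabilities
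\[
  F_{i,S}(\theta)=P(Y_{ij}=1\text{ for all }j\in S)=Q_{|S|}(\mu_{i,S},\Sigma_{SS}),
  \qquad i\le m,\quad\emptyset\ne S\subseteq\{1,\dots,r\}.
\]
When $m=p$, we change coordinates linearly and write
$\theta=(\mu_1,\dots,\mu_m,\Sigma)$. If $\theta$ and $\tilde\theta$ are
equivalent, then
\begin{equation}\label{eq:margin}
  \tilde\mu_{ij}=h_j(\mu_{ij}),\qquad h_j=h_{v_j,\tilde v_j}.
\end{equation}
If they are also distinct, then $\tilde v_j\ne v_j$ for some $j$, by Theorem
\ref{thm:path}.

\subsection{Analytic families of equivalent parameters}

A \emph{twin map} is an analytic map $\varphi:\mathcal U\to\Theta$, on a nonempty
open $\mathcal U\subseteq\Theta$, that has no fixed point and satisfies
$F\circ\varphi=F$. We write $\tilde\theta=\varphi(\theta)$. The set $\mathcal U$
can always be shrunk to a product of intervals that avoids the zeros of finitely
many given nonzero analytic functions on $\Theta$.

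\begin{lemma}\label{lem:twin}
If the model is not generically identifiable, then it has a twin map.
\end{lemma}

\begin{proof}
The set of pairs with $F(\theta)=F(\tilde\theta)$ is a real analytic subset of
the open set $\{(\theta,\tilde\theta)\in\Theta^2:\theta\ne\tilde\theta\}$. Any
such set is a countable union of analytic submanifolds
\citep[Section 2]{Bierstone}. By assumption, the image of one of them under
$(\theta,\tilde\theta)\mapsto\theta$ is not a null set. By Sard's theorem, the
projection is a submersion at some point of that submanifold. It therefore has a
local analytic section $\theta\mapsto(\theta,\varphi(\theta))$.
\end{proof}

\begin{lemma}\label{lem:copula}
If $m=p$ and $r\ge2$, then no twin map has
$\partial\tilde\Sigma/\partial\mu_{ij}\equiv0$ for all $i$ and $j$.
\end{lemma}

\begin{proof}
Suppose one does. Shrink $\mathcal U$ to a product of intervals on which $\Sigma$
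has no zero element. Fix $\Sigma$, which fixes $\tilde\Sigma$. Take any two
responses, and label them so that they form $S=\{1,2\}$. By \eqref{eq:margin},
\[
  Q_2\{(u_1,u_2),\Sigma_{SS}\}=Q_2\{(h_1(u_1),h_2(u_2)),\tilde\Sigma_{SS}\}
\]
on an open set of $(u_1,u_2)$, and hence on $\R^2$ by analyticity. Divide by
$G(u_1,v_1)=G\{h_1(u_1),\tilde v_1\}$ and let $u_1\to-\infty$. With
$Z\sim\rN_2(0,\Sigma_{SS})$, dominated convergence shows that the left side tends
to
\[
  \E\{e^{Z_1}\Lambda(u_2+Z_2)\}/\E(e^{Z_1})=G(u_2+\Sigma_{12},v_2).
\]
Likewise the right side tends to $G\{h_2(u_2)+\tilde\Sigma_{12},\tilde v_2\}$.
Thus $h_2(u_2+\Sigma_{12})=h_2(u_2)+\tilde\Sigma_{12}$, so $h_2'$ is periodic. By
\eqref{eq:hprime} it is constant, and so $\tilde v_2=v_2$. The labels were
arbitrary, so all the variances agree and $\tilde\theta=\theta$, a contradiction.
\end{proof}

\subsection{Three Jacobians}

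\begin{lemma}\label{lem:rank}
Let $m=p$.
\begin{enumerate}
\item[(i)] If $(r,p)$ is $(4,1)$ or $(3,2)$, then the map
$\Phi=(F_{i,S}:|S|\le r-1)$ has a square Jacobian whose determinant is not
identically zero.
\item[(ii)] If $(r,p)=(2,3)$, then $F$ has a square Jacobian, and it is
nonsingular at some $\theta$ with $v_1\ne v_2$ and
$F_{i,\{1\}}(\theta)=F_{i,\{2\}}(\theta)$ for $i=1,2,3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The three Jacobians are square of orders 14, 12, and 9. For $\pi\in(0,1)$ let
$u=u(\pi,v)$ solve $G(u,v)=\pi$, and define
\[
  A(\pi,v)=G'(u,v),\qquad
  \kappa=\frac{\partial\log A}{\partial\pi}=\frac{G''}{(G')^2},\qquad
  \eta=\frac{\partial\log A}{\partial v}.
\]
By \eqref{eq:heat}, $\partial u/\partial v=-G''/(2G')$, and so
$2\eta=G'''/G'-(G''/G')^2$. Put $z=e^{u+v/2}$ and $\omega=e^v$. By
\eqref{eq:series}, the $k$th derivative of $G$ is
$z-2^k\omega z^2+3^k\omega^3z^3+O(z^4)$. Hence
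$\eta=-\omega z+(6\omega^3-4\omega^2)z^2+O(z^3)$ and
$z=\pi+\omega\pi^2+O(\pi^3)$, which give
\[
  \eta(\pi,v)=\omega\{-\pi+(6\omega^2-5\omega)\pi^2\}+O(\pi^3),
  \qquad\pi\downarrow0 .
\]
Since $6\omega^2-5\omega$ is strictly increasing for $\omega>1$,
\begin{equation}\label{eq:indep}
  1,\ \eta(\cdot,v_1),\ \eta(\cdot,v_2)\text{ are linearly independent whenever }
  v_1\ne v_2 .
\end{equation}
In particular, no $\eta(\cdot,v)$ is constant.

Use $\pi_{ij}=G(\mu_{ij},v_j)$ as coordinates in place of the $\mu_{ij}$. For
$|S|\ge2$, replace $F_{i,S}$ by the central moment
$C_{i,S}=\E\prod_{j\in S}\{\Lambda(W_{ij})-\pi_{ij}\}$. Both changes have
nonsingular Jacobians. It is thus enough to study the Jacobian of the $C_{i,S}$
with respect to $\Sigma$, with the $\pi_{ij}$ fixed. As in \eqref{eq:heat},
differentiating $C_{i,S}$ in an off-diagonal element $\Sigma_{jk}$ of
$\Sigma_{SS}$ differentiates the $j$th and $k$th factors. This gives the Taylor
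expansions below, around a diagonal $\Sigma$.

For $(r,p)=(4,1)$, drop the index $i$ and set
$\Sigma_{jk}=\epsilon t_{jk}/\{A(\pi_j,v_j)A(\pi_k,v_k)\}$ for $j\ne k$. With
$\kappa_j=\kappa(\pi_j,v_j)$,
\[
  C_{\{j,k\}}/\epsilon=t_{jk}+O(\epsilon),\qquad
  C_{\{j,k,l\}}/\epsilon^2
  =t_{jk}t_{jl}\kappa_j+t_{jk}t_{kl}\kappa_k+t_{jl}t_{kl}\kappa_l+O(\epsilon).
\]
These ratios extend analytically to $\epsilon=0$. At $\epsilon=0$ and all
$t_{jk}=1$, their Jacobian in $(t,v)$ is block triangular, with diagonal blocks
$I_6$ and $(1_41_4^\tsp-I_4)\diag(\partial\kappa_j/\partial v_j)$. Because
$\partial\kappa/\partial v=\partial\eta/\partial\pi$, the $\pi_j$ can be chosen
to make it nonsingular. It then remains nonsingular for small $\epsilon>0$, for
which $\Sigma$ is positive definite.

In the other two cases, set $\Sigma_{jk}=\epsilon\exp(t_{jk})$ for $j\ne k$. Then
\[
  \log(C_{i,\{j,k\}}/\epsilon)
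  =t_{jk}+\log A(\pi_{ij},v_j)+\log A(\pi_{ik},v_k)+O(\epsilon),
\]
and again it suffices to consider the Jacobian in $(t,v)$ at $\epsilon=0$. For
$(r,p)=(3,2)$, subtract the rows with $i=2$ from those with $i=1$. The result is
block triangular, with blocks $I_3$ and $(1_31_3^\tsp-I_3)\diag(\delta_j)$, and
the numbers $\delta_j=\eta(\pi_{1j},v_j)-\eta(\pi_{2j},v_j)$ can be made nonzero.
For $(r,p)=(2,3)$, take $v_1\ne v_2$ and $\pi_{i1}=\pi_{i2}=\pi_i$. The rows of
the Jacobian are $[1,\eta(\pi_i,v_1),\eta(\pi_i,v_2)]$. By \eqref{eq:indep},
they are linearly independent for some $\pi_1,\pi_2,\pi_3$.
\end{proof}

\subsection{Algebraic independence of derivatives}

\begin{lemma}\label{lem:free}
The functions $\partial^\alpha Q_s$, $\alpha\in\N_0^s$, are algebraically
independent over $\R$ on every nonempty open subset of $\R^s\times\SPD{s}$.
\end{lemma}

\begin{proof}
The \emph{moments} of a tuple $(k_1,\dots,k_d)$ of vectors in $\N^s$ are
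$\sum_ak_a$ and $\sum_ak_ak_a^\tsp$. Call the tuple \emph{rigid} if its
permutations are the only tuples of vectors in $\N^s$, of any length, with the
same moments. The empty tuple is rigid.

We first show that if $(k_1,\dots,k_{d-1})$ is rigid, $T=\sum_{a<d}|k_a|$, and
every element of $k_d\in\N^s$ exceeds $4T^2$, then $(k_1,\dots,k_d)$ is rigid.
Let $(l_1,\dots,l_e)$ have the same moments as $(k_1,\dots,k_d)$. Fix a
coordinate $j$, and put $M=\sum_bl_{bj}$ and $\lambda=\max_bl_{bj}$. Then
$k_{dj}=M-t$ with $0\le t\le T$, and
\[
  (M-t)^2\le\sum_bl_{bj}^2\le\lambda M,
\]
so $M-\lambda\le2T$. The common sum of squares thus lies in both
$[\lambda^2,\lambda^2+4T^2]$ and $[k_{dj}^2,k_{dj}^2+T^2]$. Hence
$|\lambda^2-k_{dj}^2|\le4T^2<k_{dj}$, which forces $\lambda=k_{dj}$. So one
vector $l_{b(j)}$ has $j$th element $k_{dj}$, and the $j$th elements of the others
sum to at most $T$. If $b(j)\ne b(j')$, then, since $k_{dj}$ and $k_{dj'}$ exceed
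$3T$,
\[
  \sum_bl_{bj}l_{bj'}\le Tk_{dj}+Tk_{dj'}+T^2<k_{dj}k_{dj'}
  \le\sum_ak_{aj}k_{aj'},
\]
a contradiction. Thus one of the $l_b$ equals $k_d$. Removing it and using the
rigidity of the shorter tuple proves the claim.

It follows by induction on $d$ that a polynomial vanishing at all rigid
$d$-tuples is zero. Indeed, by the claim, its coefficients as a polynomial in
$k_d$ vanish at all rigid $(d-1)$-tuples.

Now suppose a real polynomial $P$ in finitely many of the $\partial^\alpha Q_s$
vanishes on an open set, and hence everywhere. Let $P_d$ be its homogeneous part
of degree $d$. Form a polynomial $\hat P_d(k_1,\dots,k_d)$ by replacing each
monomial $\prod_{a=1}^d\partial^{\alpha_a}Q_s$ in $P_d$ with the average of
$\prod_ak_a^{\alpha_a}$ over the permutations of $k_1,\dots,k_d$. The averages
arising from distinct monomials have no term in common, so $\hat P_d=0$ only if
$P_d=0$. Substitute \eqref{eq:series} in $P$. The coefficient of each power $z^N$
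must vanish, and so, for all $(\mu,\Sigma)$,
\[
  \sum_d(-1)^{ds}\sum_{|k_1|+\dots+|k_d|=N}\hat P_d(k_1,\dots,k_d)
  \exp\Big(\sum_ak_a^\tsp\mu+\frac12\sum_ak_a^\tsp\Sigma k_a\Big)=0 .
\]
This sum is finite. Tuples with different moments give exponentials of different
linear forms in $(\mu,\Sigma)$, and these are linearly independent. Since
$\hat P_d$ is symmetric, it must vanish at every rigid $d$-tuple. Hence
$\hat P_d=0$ for every $d$, and $P=0$.
\end{proof}

\subsection{The smallest identifiable models}

\begin{lemma}\label{lem:heat}
If $m=p$ and $(r,p)$ is $(4,1)$ or $(3,2)$, then the model is generically
identifiable.
\end{lemma}

\begin{proof}
Otherwise there is a twin map $\varphi$. By Lemma \ref{lem:rank}(i), we may
assume the Jacobian $J_\Phi$ is nonsingular on $\mathcal U$. Differentiating
$\Phi\circ\varphi=\Phi$ gives
\begin{equation}\label{eq:chain}
  (J_\Phi\circ\varphi)\,J_\varphi=J_\Phi,
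\end{equation}
so both factors on the left are nonsingular. Shrink $\mathcal U$ so that it is
connected and $\varphi$ is a diffeomorphism onto its image. Then $\tilde\theta$
is a second system of coordinates on $\mathcal U$, and $\varphi^{-1}$ is also a
twin map.

\emph{Step 1: fields with few generators.} We work in the field of quotients of
analytic functions on $\mathcal U$. For $N\ge1$, let $K_N$ be the subfield
generated over $\R$ by the partial derivatives of order at most $N$ of the
elements of $\Phi$, and by the compositions of those derivatives with $\varphi$.
By \eqref{eq:chain}, the elements of $J_\varphi$ and $J_\varphi^{-1}$ lie in
$K_1$. By the chain rule, differentiation in any coordinate of $\theta$ maps
$K_N$ into $K_{N+1}$.

Each element of $\Phi$ is some $Q_s$ with $s\le r-1$, evaluated at a subset of
the coordinates. By \eqref{eq:heat}, each of its derivatives of order at most $N$
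is a constant multiple of one of the $\binom{2N+s}{s}$ functions
$\partial^\alpha Q_s$ with $|\alpha|\le2N$. Hence $K_N$ has $O(N^{r-1})$
generators as $N\to\infty$.

\emph{Step 2: linear independence.} Fix $i$, and write $Q=Q_r(\mu_i,\Sigma)$ and
$Q^\alpha=(\partial^\alpha Q_r)(\mu_i,\Sigma)$. We claim that the $Q^\alpha$,
$\alpha\in\N_0^r$, are linearly independent over $K_2$. Order the multi-indices
by $|\alpha|$, breaking ties lexicographically. If the claim fails, some
$Q^{\alpha_0}$ is a $K_2$-linear combination of earlier $Q^\alpha$.
Differentiating in $\mu_i$ shows that each $Q^{\alpha_0+\gamma}$,
$\gamma\in\N_0^r$, is a $K_{2+|\gamma|}$-linear combination of the $Q^\alpha$ that
precede it. By induction along the order, all $Q^\alpha$ with $|\alpha|\le N$ lie
in the field generated by $K_{N+2}$ and those $Q^\alpha$ with $|\alpha|\le N$ and
$\alpha-\alpha_0\notin\N_0^r$. The latter number
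\[
  \binom{N+r}{r}-\binom{N-|\alpha_0|+r}{r}=O(N^{r-1}),
\]
so that field has transcendence degree $O(N^{r-1})$ over $\R$. But by Lemma
\ref{lem:free} it contains $\binom{N+r}{r}$ algebraically independent elements.
This is impossible for large $N$.

\emph{Step 3: the second heat equation.} Fix $j$, and let
$D=\partial/\partial\tilde\mu_{ij}$ and $H=\partial/\partial\tilde\Sigma_{jj}$ be
partial derivatives in the coordinates $\tilde\theta$. In the coordinates
$\theta$, they are first-order operators with coefficients in $K_1$. By
\eqref{eq:heat},
\[
  DQ^\alpha=\sum_{k=1}^r(D\mu_{ik})\,\partial_kQ^\alpha
  +\frac12\sum_{k,l=1}^r(D\Sigma_{kl})\,\partial_k\partial_lQ^\alpha,
\]
where $\partial_k=\partial/\partial\mu_{ik}$, and the same holds with $H$ in
place of $D$. It follows that
\[
  D^2Q-2HQ=\sum_{|\alpha|\le4}a_\alpha Q^\alpha,\qquad a_\alpha\in K_2,
\]
where the coefficients of order four satisfy
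\[
  \sum_{|\alpha|=4}a_\alpha\xi^\alpha=\tfrac14\{\xi^\tsp(D\Sigma)\xi\}^2,
  \qquad\xi\in\R^r .
\]
Because $\varphi$ is a twin map, $Q=Q_r(\tilde\mu_i,\tilde\Sigma)$, and so
$D^2Q-2HQ=0$ by \eqref{eq:heat}. Step 2 shows that every $a_\alpha$ is zero.
Hence $D\Sigma=0$. Since $i$ and $j$ were arbitrary, the twin map $\varphi^{-1}$
contradicts Lemma \ref{lem:copula}.
\end{proof}

\begin{lemma}\label{lem:fourpoints}
If $r=2$ and $m=p=4$, then the model is generically identifiable.
\end{lemma}

\begin{proof}
Suppose there is a twin map. Let $\theta_{-i}$ be $\theta$ without $\mu_i$, and
let $F_{-i}(\theta_{-i})$ be the nine probabilities at the other three design
points. By Lemma \ref{lem:rank}(ii), we may assume the Jacobian of each $F_{-i}$
is nonsingular on $\mathcal U$. Differentiating
$F_{-i}(\tilde\theta_{-i})=F_{-i}(\theta_{-i})$ in $\theta_{-i}$ shows that this
Jacobian is also nonsingular at $\tilde\theta_{-i}$. Differentiating in $\mu_i$
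then gives $\partial\tilde\theta_{-i}/\partial\mu_i=0$. In particular
$\partial\tilde\Sigma/\partial\mu_i=0$ for every $i$, contradicting Lemma
\ref{lem:copula}.
\end{proof}

\begin{lemma}\label{lem:unsat}
If $r=2$ and $m>p$, then the model is generically identifiable.
\end{lemma}

\begin{proof}
Let $b_1$ and $b_2$ be the columns of $\cB$. If $p=1$ and $b_j\ne0$, then
\eqref{eq:margin} gives $h_j(x_1b_j)/(x_1b_j)=h_j(x_2b_j)/(x_2b_j)$ for any
equivalent parameter. As $|x_1|\ne|x_2|$, this forces $\tilde v_j=v_j$. So let
$p\ge2$, and suppose there is a twin map.

\emph{Step 1: $\tilde v_j$ depends only on $(b_j,v_j)$.} Choose a nonzero
$a\in\R^m$ with minimal support such that $\sum_ia_ix_i=0$. By
\eqref{eq:margin},
\begin{equation}\label{eq:circuit}
  \Psi(b_j,v_j,\tilde v_j)=0,\qquad\text{where }
  \Psi(b,v,\tilde v)=\sum_ia_ih_{v,\tilde v}(x_i^\tsp b).
\end{equation}
The analytic function $\Psi$ is not identically zero. To see this, take
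$v\ne\tilde v$ and a $b$ for which the $|x_i^\tsp b|$ are nonzero and distinct.
If $\Psi(tb,v,\tilde v)=0$ for all $t$, then
$h^{(k)}(0)\sum_ia_i(x_i^\tsp b)^k=0$ for all $k$. The sum is nonzero for large
$k$, so $h$ is a polynomial. This is impossible, as $h'$ is bounded and not
constant.

Thus, for some $v^*>0$, we may take $\mathcal U$ to be a product of intervals on
which $\Psi(b_j,v_j,v^*)\ne0$ for $j=1,2$. The zeros of $\Psi(b_j,v_j,\cdot)$ are
then isolated. By continuity $\tilde v_j$ depends only on $(b_j,v_j)$, and by
\eqref{eq:margin} so does $\tilde b_j$. After shrinking $\mathcal U$ again, and
relabeling the responses if necessary, $\tilde v_1\ne v_1$ and the
$|x_i^\tsp b_1|$ are nonzero and distinct throughout $\mathcal U$.

\emph{Step 2: continuation to zero covariance.} Fix $(b_1,v_1,b_2,v_2)$. Write
$P_i(\Sigma_{12})$ for $F_{i,\{1,2\}}(\theta)$, and
$\tilde P_i(\tilde\Sigma_{12})$ for $F_{i,\{1,2\}}(\tilde\theta)$. Each is
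analytic on the whole interval of admissible covariances, where its derivative is
positive by \eqref{eq:heat}. Also $P_i(0)=\tilde P_i(0)$, since the marginal
probabilities agree. Let $\sigma$ be a value of $\Sigma_{12}$ in $\mathcal U$.
The range of $\tilde P_i$ is an open interval containing $P_i(0)$ and
$P_i(\sigma)$. So the $m$ functions $\tilde P_i^{-1}\circ P_i$ are analytic on an
open interval containing $0$ and $\sigma$. They all equal $\tilde\Sigma_{12}$
near $\sigma$, and hence they coincide on that interval. Since
$P_i'(0)=G'(\mu_{i1},v_1)G'(\mu_{i2},v_2)$, comparing their derivatives at zero
shows that
\begin{equation}\label{eq:product}
  h_1'(x_i^\tsp b_1)\,h_2'(x_i^\tsp b_2)\quad\text{does not depend on }i .
\end{equation}

\emph{Step 3: varying $b_1$.} Fix $(v_1,b_2,v_2)$, write $b=b_1$, and put
$w_i=1/h_2'(x_i^\tsp b_2)>0$. By \eqref{eq:product}, there is a positive analytic
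function $\rho$ such that
\begin{equation}\label{eq:weights}
  h_1'(x_i^\tsp b)=\rho(b)\,w_i,\qquad i=1,\dots,m,
\end{equation}
where $h_1$ depends on $b$ through $\tilde v_1(b)$. The $w_i$ are distinct,
because $h_1'$ is even and strictly monotone on $(0,\infty)$.

Let $V_b=\{\gamma\in\R^p:\gamma^\tsp\nabla\tilde v_1(b)=0\}$. Differentiating
\eqref{eq:weights} and \eqref{eq:circuit} in a direction $\gamma\in V_b$ gives
\[
  h_1''(x_i^\tsp b)\,x_i^\tsp\gamma=w_i\,\gamma^\tsp\nabla\rho(b)
  \quad(i=1,\dots,m),\qquad
  \gamma^\tsp\sum_ia_iw_ix_i=0 .
\]
The $x_i$ span $\R^p$ and every $h_1''(x_i^\tsp b)$ is nonzero. So each nonzero
$\gamma\in V_b$ has $\gamma^\tsp\nabla\rho(b)\ne0$, and then
$x_i^\tsp\gamma\ne0$ for all $i$. In particular $p-1\le\dim V_b\le1$, which is a
contradiction unless $p=2$.

Let $p=2$. The vector $\sum_ia_iw_ix_i$ is nonzero. Otherwise, for any $k$ in the
support of $a$, the coefficients $a_i(w_i-w_k)$ would give a nontrivial relation
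with smaller support. Thus $V_b$ is the line orthogonal to this vector, and it
does not depend on $b$. Let $\gamma$ span it. Then $\tilde v_1(b+t\gamma)$ is
constant for small $t$. By \eqref{eq:weights}, for one fixed function $h_1$, the
$m$ numbers $h_1'(x_i^\tsp b+t\,x_i^\tsp\gamma)/w_i$ are equal for small $t$. By
analyticity they are equal for all $t$. Letting $t\to\infty$ and using
\eqref{eq:hprime} shows that the $w_i$ are equal, a contradiction.
\end{proof}

\subsection{Completion of the proof}

\emph{Models not listed in the theorem.} Each has the following generically
identifiable submodels.
\begin{itemize}
\item If $r\ge4$: any four responses at one design point (Lemma
\ref{lem:heat}).
\item If $r=3$ and $p\ge2$: the three responses at two linearly independent
design points (Lemma \ref{lem:heat}).
\item If $r=2$ and $p\ge4$: the two responses at four linearly independent design
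points (Lemma \ref{lem:fourpoints}).
\item In every remaining case, $m>p$: any two responses at all design points
(Lemma \ref{lem:unsat}).
\end{itemize}
The parameter of each submodel is the image of $\theta$ under a surjective linear
map, and preimages of null sets under such maps are null. The submodels cover all
responses. Hence, for almost every $\theta$, every equivalent $\tilde\theta$ has
$\tilde v_j=v_j$ for all $j$. By Theorem \ref{thm:path}, $\tilde\theta=\theta$.

\emph{The four listed models.} For $(r,p)=(2,1)$, $(2,2)$, and $(3,1)$, there are
$5$, $7$, and $9$ parameters, while $F$ has $3$, $6$, and $7$ elements. By the
rank theorem, no point of the nonempty open set where the Jacobian of $F$ attains
its largest rank is identifiable.

For $(r,p)=(2,3)$, let $\theta^*$ be the point in Lemma \ref{lem:rank}(ii), and
obtain $\theta^{**}$ from it by interchanging the two responses. Then
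$\theta^{**}\ne\theta^*$ because $v_1\ne v_2$, and $F(\theta^{**})=F(\theta^*)$
because the two responses have the same marginal probabilities. Choose disjoint
neighborhoods of the two points. By the inverse function theorem, $F$ maps the
neighborhood of $\theta^*$ onto a neighborhood of $F(\theta^*)$. By continuity,
every point close enough to $\theta^{**}$ is therefore equivalent to a point in
the neighborhood of $\theta^*$, and so is not identifiable.

Finally, for $r\ge2$ and $m\ge p\ge1$, inequality \eqref{eq:count} fails in
exactly the four listed cases. \qed

\begin{thebibliography}{}

\bibitem[Allman et~al., 2009]{Allman}
Allman, E.~S., Matias, C., and Rhodes, J.~A. (2009).
\newblock Identifiability of parameters in latent structure models with many
observed variables.
\newblock {\em Annals of Statistics}, 37(6A):3099--3132.

\bibitem[Bierstone and Milman, 1988]{Bierstone}
Bierstone, E. and Milman, P.~D. (1988).
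\newblock Semianalytic and subanalytic sets.
\newblock {\em Publications Math\'ematiques de l'IH\'ES}, 67:5--42.

\bibitem[Coull and Agresti, 2000]{Coull}
Coull, B.~A. and Agresti, A. (2000).
\newblock Random effects modeling of multiple binomial responses using the
multivariate binomial logit-normal distribution.
\newblock {\em Biometrics}, 56(1):73--80.

\bibitem[Cui and Xu, 2026]{Cui}
Cui, C. and Xu, G. (2026).
\newblock Identifiability of latent variable models with flexible latent
distributions.
\newblock arXiv:2611.23052.

\bibitem[Ekvall and Molstad, 2022]{EM}
Ekvall, K.~O. and Molstad, A.~J. (2022).
\newblock Mixed-type multivariate response regression with covariance
estimation.
\newblock arXiv:2101.08436, version of March 2022.

\bibitem[Karlin and Studden, 1966]{Karlin}
Karlin, S. and Studden, W.~J. (1966).
\newblock {\em Tchebycheff Systems: With Applications in Analysis and
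Statistics}.
\newblock Interscience, New York.

\bibitem[Kim and Kim, 2011]{Kim}
Kim, Y. and Kim, D. (2011).
\newblock Posterior consistency of random effects models for binary data.
\newblock {\em Journal of Statistical Planning and Inference}, 141:3391--3399.

\bibitem[K{\"u}chenhoff, 1995]{Kuchenhoff}
K{\"u}chenhoff, H. (1995).
\newblock The identification of logistic regression models with errors in the
variables.
\newblock {\em Statistical Papers}, 36(1):41--47.

\bibitem[Labouriau, 2014]{Labouriau}
Labouriau, R. (2014).
\newblock A note on the identifiability of generalized linear mixed models.
\newblock arXiv:1405.0673.

\bibitem[Ostrowski, 1920]{Ostrowski}
Ostrowski, A. (1920).
\newblock {\"U}ber Dirichletsche Reihen und algebraische
Differentialgleichungen.
\newblock {\em Mathematische Zeitschrift}, 8:241--298.

\bibitem[Plackett, 1954]{Plackett}
Plackett, R.~L. (1954).
\newblock A reduction formula for normal multivariate integrals.
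\newblock {\em Biometrika}, 41:351--360.

\bibitem[Rabe-Hesketh and Skrondal, 2001]{Rabe}
Rabe-Hesketh, S. and Skrondal, A. (2001).
\newblock Parameterization of multivariate random effects models for categorical
data.
\newblock {\em Biometrics}, 57(4):1256--1264.

\bibitem[Shklyar, 2015]{Shklyar}
Shklyar, S. (2015).
\newblock Identifiability of logistic regression with homoscedastic error:
Berkson model.
\newblock {\em Modern Stochastics: Theory and Applications}, 2:131--146.

\end{thebibliography}

\end{document}
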